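# Stochastic fictitious play and independent sampling from equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perkins and Leslie proved that the beliefs generated by logit stochastic fictitious play converge weakly to equilibrium in two-player zero-sum games with interval action sets and Lipschitz rewards. We determine the asymptotic law of the beliefs, on arbitrary action spaces and for rewards which are only bounded and measurable. After $n$ rounds the empirical distribution of play has a law within $O(\log n/\sqrt n)$, in total variation, of the law of the empirical distribution of $n$ independent draws from the unique logit equilibrium. The leading term of this distance is computed, and the logarithm cannot be removed. Almost sure convergence holds with an exact law of the iterated logarithm. Conversely, a two-player game has the total variation property only if it is strategically zero-sum, up to a null set.

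*JEL classification:* C72; C73; D83

*Keywords:* Stochastic fictitious play; Zero-sum games; Discontinuous games; Logit equilibrium; Total variation

## 1. Introduction

In stochastic fictitious play each player records the past actions of the opponent and draws a new action from a smoothed best response to that record. For finite zero-sum games the beliefs converge to a perturbed equilibrium (Hofbauer and Sandholm [7]). Perkins and Leslie [13, Theorem 4.7] proved almost sure weak convergence for the logit rule when the action sets are compact intervals and the rewards are Lipschitz. Their argument, by stochastic approximation on a space of measures, gives no rate. It also excludes the discontinuous rewards found in contests and games of timing.

Later work has supplied rates for related processes. Lascu et al. [11] prove exponential convergence of the continuous time logit dynamic in convex-concave games on $\mathbb R^d$, and Kim et al. [9] analyse a discretisation which averages whole response distributions. For sampled actions in finite zero-sum games, Zhao and Zhu [15] obtain a local $O(1/n)$ rate for an expected duality gap. In finite dimensions one can also use central limit theorems, laws of the iterated logarithm and local limit theorems for stochastic approximation [4,12,10]. The closest infinite dimensional result known to us is that of Benaïm and Raimond [2]. They prove a central limit theorem for self-interacting diffusions on a compact manifold with smooth interaction, whose mean field is the logit dynamic.

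We prove that in every zero-sum game with bounded measurable rewards, the unordered record of play becomes statistically indistinguishable from an independent sample from the logit equilibrium. The total variation distance between the two laws is $O(\log n/\sqrt n)$, with a constant that does not depend on the action spaces, and we identify the distance up to $O(1/\sqrt n)$. Every distributional limit theorem for the empirical measure of an independent sample of size $n$ therefore holds for the beliefs, however irregular the statistic. We also obtain the exact almost sure rate, which strengthens the theorem of Perkins and Leslie while removing its continuity, compactness and dimension hypotheses.

The reaction of the players to one another is of the same order as the sampling error, so the result rests on a cancellation. We show that among two-player games this cancellation requires the zero-sum structure. Its Gaussian counterpart is the known fact that an antisymmetric drift preserves an invariant Gaussian law [8]. The proof uses Lindeberg's exchange method with an Edgeworth-type correction, the exponential potential used for antisymmetric games by Grigoriadis and Khachiyan [6], and a discrete form of the semigroup argument for reverse Poincaré inequalities [1, Chapter 4].

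Section 2 sets out the model and Section 3 develops the comparison with an independent sample. The main results are in Section 4. Section 5 treats single population games, Section 6 gives examples and Section 7 concludes. The longer proofs are in Appendices A–E.

## 2. Stochastic fictitious play with general action spaces

Player $i\in\{1,2\}$ has a measurable action space $A^i$ with a reference probability measure $\mu^i$. Put $Z=A^1\times A^2$ and $\mu=\mu^1\otimes\mu^2$. The rewards $r^i:Z\to\mathbb R$ are bounded and measurable. The game is *zero-sum* if $r^1+r^2=0$. In [13], $A^i$ is an interval and $\mu^i$ is normalised Lebesgue measure.

We write $\nu(f)=\int f\,d\nu$, and a measure placed in an argument of a function means integration in that argument. Relative entropy is denoted by $D(\cdot|\cdot)$.

Fix $\eta>0$. Against the belief $\sigma^{-i}$, Player $i$ draws an action with $\mu^i$-density proportional to $\exp\{\eta^{-1}r^i(x^i,\sigma^{-i})\}$, independently of the opponent. To treat both players at once, for $z=(x^1,x^2)$ and $w=(y^1,y^2)$ let
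$$k(z,w)=\eta^{-1}\big[r^1(x^1,y^2)+r^2(y^1,x^2)\big],\qquad L(\sigma)(dz)=\frac{e^{k(z,\sigma)}\mu(dz)}{\mu(e^{k(\cdot,\sigma)})}.$$
Then $L(\sigma)$ is the product of the logit responses to the marginals of $\sigma$. In a zero-sum game $k$ is *antisymmetric*: $k(z,w)=-k(w,z)$. In particular it is *negative semi-definite*: $k(\nu-\nu',\nu-\nu')\le0$ for all probability measures $\nu,\nu'$.

**Definition 2.1.** *Let $\sigma_0$ be a probability measure on $Z$, let $c\ge1$ and put $a=c-1$. In stochastic fictitious play, $z_{n+1}$ has conditional law $L_n:=L(\sigma_n)$ given the history $\mathcal F_n$ of the first $n$ rounds, and*
$$\sigma_{n+1}=\sigma_n+\frac{\delta_{z_{n+1}}-\sigma_n}{n+c}.$$
*The beliefs $\sigma^1_n,\sigma^2_n$ are the marginals of $\sigma_n$. A logit equilibrium is a fixed point of $L$.*

The condition $c\geq1$ keeps the beliefs nonnegative. With $\rho_n=n^{-1}\sum_{j\le n}\delta_{z_j}$ we have $\sigma_n=(a\sigma_0+n\rho_n)/(n+a)$ for $n\ge1$.

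**Proposition 2.2.** *A logit equilibrium exists. It is unique if $k$ is negative semi-definite.*

**Proof.** Let $R=\sup|k|$. The probability densities bounded by $e^{2R}$ form a closed, bounded, convex subset of $L^2(\mu)$ which $L$ maps into itself. The integral operator with kernel $k$ is Hilbert–Schmidt, hence compact, and $v\mapsto e^v/\mu(e^v)$ is $L^2$-Lipschitz on $\{|v|\le R\}$. Schauder's theorem gives a fixed point. Two fixed points satisfy $D(\pi|\pi')+D(\pi'|\pi)=k(\pi-\pi',\pi-\pi')$, which gives uniqueness. □

Fix a logit equilibrium $\pi$. A function is *centred* in an argument if its $\pi$-integral in that argument vanishes identically. The kernel
$$h(z,w)=k(z,w)-k(z,\pi)-k(\pi,w)+k(\pi,\pi)$$
is centred in both arguments, and is antisymmetric when $k$ is. Since $\pi$ is a product measure,
$$h(z,w)=\eta^{-1}\big[R^1(x^1,y^2)+R^2(y^1,x^2)\big],\tag{2.1}$$
where $R^i$ is $r^i$ centred in each coordinate under the marginals of $\pi$.

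Fix $M>0$ with $|h|\le M$. Unless stated otherwise, $C$ is a constant depending only on $M$ and $c$, which may change from line to line. Let $\|\cdot\|_2$ be the norm of $L^2(\pi)$, and put
$$u_n=h(\cdot,\sigma_n),\qquad \psi(u)=\log\pi(e^u).$$
Then $dL_n/d\pi=e^{u_n-\psi(u_n)}$ and $D(\pi|L_n)=\psi(u_n)$. For centred $u$ with $|u|\le M$, Jensen's inequality and Taylor's formula give
$$e^{-2M}\le e^{u-\psi(u)}\le e^{M},\qquad C^{-1}\|u\|_2^2\le\psi(u)\le C\|u\|_2^2,\qquad |e^{u-\psi(u)}-1-u|\le C(u^2+\|u\|_2^2).\tag{2.2}$$

## 3. Comparison with an independent sample

Write $\mathbb E$ for expectation under stochastic fictitious play, and $\mathbf E_m$, $\mathbf{Var}_m$ for expectation and variance under $\pi^{\otimes m}$. A measurable function on $Z^m$ is *symmetric* if it is unchanged by permuting the rounds.

### 3.1. Exchanging one round at a time

Let $F:Z^n\to[0,1]$ be symmetric. Define $F_n=F$ and
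$$F_m(z_1,\dots,z_m)=\int F_{m+1}(z_1,\dots,z_m,z)\,L_m(dz),\qquad 0\le m<n.\tag{3.1}$$
Thus $F_m=\mathbb E[F|\mathcal F_m]$. Each $F_m$ is symmetric, because $\sigma_m$ does not depend on the order of the rounds.

Given $z_1,\dots,z_m$, let $z_{-i}$ be the list with $z_i$ deleted. Let $\ell_i$ be the $\pi$-density at $z_i$ of the logit response after the history $z_{-i}$. For bounded symmetric $q$ on $Z^{m-1}$ set
$$T_mq=\frac1m\sum_{i=1}^m\ell_i\,q(z_{-i}).$$

**Lemma 3.1.** *Let $q_m$ be bounded symmetric functions on $Z^m$ with $q_0=1$ and $\mathbf E_mq_m=1$. Then*
$$\big|\mathbb EF-\mathbf E_n[q_nF]\big|\le\sum_{m=1}^n\big(\mathbf E_m[(T_mq_{m-1}-q_m)^2]\big)^{1/2}\big(\mathbf{Var}_mF_m\big)^{1/2}.$$

**Proof.** By (3.1) and symmetry, $\mathbf E_{m-1}[q_{m-1}F_{m-1}]=\mathbf E_m[(T_mq_{m-1})F_m]$. Hence
$$\mathbb EF-\mathbf E_n[q_nF]=\sum_{m=1}^n\mathbf E_m[(T_mq_{m-1}-q_m)F_m].$$
Also $\mathbf E_mT_mq_{m-1}=1$, so each term is a covariance. Apply the Cauchy–Schwarz inequality. □

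### 3.2. Moments of empirical averages

We need the following standard estimate for $V$-statistics.

**Lemma 3.2.** *If $\phi:Z^d\to\mathbb R$ is bounded, measurable and centred in $j$ of its arguments, then for every even $p$,*
$$\big(\mathbf E_m[\phi(\rho_m,\dots,\rho_m)^p]\big)^{1/p}\le C_{d,p}\|\phi\|_\infty m^{-j/2}.$$

**Proof.** Expand the power as an average over $m^{dp}$ lists of indices. A term has mean zero if an index in a centred position occurs only once in the list. Every other list has at most $(d-j)p+jp/2$ distinct indices, so there are $O(m^{dp-jp/2})$ such lists. □

## 4. Convergence of stochastic fictitious play

### 4.1. The choice of distance

When $\pi$ has no atoms, $\rho_n$ cannot approach $\pi$ in total variation. We apply total variation to the *law* of $\rho_n$ instead.

**Definition 4.1.** *Let $d_n=\sup_F|\mathbb EF-\mathbf E_nF|$, over all symmetric $F:Z^n\to[0,1]$. A belief statistic is a measurable function on $Z^n$ which is unchanged when each player's actions are permuted separately. Let $d_n'\le d_n$ be the same supremum restricted to belief statistics.*

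Thus $d_n$ concerns the joint empirical distribution of play, and $d_n'$ concerns the pair of beliefs.

### 4.2. Three properties of the logit response

The results of this subsection do not use the product structure of $Z$. The first is a stability bound. Let $\mathbb P^{(m)}$ be the law under which $z_1,\dots,z_m$ are independent with law $\pi$ and later rounds follow Definition 2.1. Stochastic fictitious play is the case $m=0$. Put
$$Y_n=(n+a)D(\pi|L_n),\qquad D_n=D(L_n|\pi).$$

**Proposition 4.2.** *Let $k$ be negative semi-definite, let $m,s\ge0$ be integers and let $x>0$. With $\mathbb P^{(m)}$-probability at least $1-e^{-x}$, for all $n\ge s$,*
$$Y_n+\frac12\sum_{j=s}^{n-1}D_j\le Y_s+2M^2\Big(x+\sum_{j=s}^{n-1}\frac1{j+c}\Big).$$

The proof is in Appendix A. The second property is that early rounds have little influence on any symmetric function of a long record.

**Proposition 4.3.** *If $k$ is antisymmetric, then $\mathbf{Var}_mF_m\le Cm/n$ for every symmetric $F:Z^n\to[0,1]$ and $1\le m\le n$.*

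The proof is in Appendix B. The third property is that one round of play nearly preserves a small perturbation of independent sampling. To describe the perturbation define
$$Kf(z)=\int h(z,w)f(w)\,\pi(dw),$$
$$g_0(z)=\frac12\Big[\int h(z,w)^2\pi(dw)-\iint h^2\,d\pi\,d\pi\Big],\qquad g_1=a\,h(\cdot,\sigma_0),\qquad g=g_0+g_1,$$
and
$$\beta(s)=\int_0^se^{\tau K}g\,d\tau .$$
If $h$ is antisymmetric then $e^{sK}$ is an isometry of $L^2(\pi)$. Since $\|Kf\|_\infty\le M\|f\|_2$ and $e^{sK}f=f+\int_0^sKe^{\tau K}f\,d\tau$, we have
$$\|e^{sK}f\|_\infty\le(1+Ms)\|f\|_\infty,\qquad\|\beta(s)\|_2\le Cs,\qquad\|\beta(s)\|_\infty\le C(1+s)^2.\tag{4.1}$$

**Proposition 4.4.** *If $k$ is antisymmetric, there are functions $q_m$ as in Lemma 3.1 such that, for $m\ge1$,*
$$\big(\mathbf E_m[(T_mq_{m-1}-q_m)^2]\big)^{1/2}\le\frac{C(1+\log m)^2}{m^2},\qquad \mathbf E_m\big|q_m-1-\rho_m(\beta(\log m))\big|\le\frac C{\sqrt m}.$$

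The proof is in Appendix C.

### 4.3. Stochastic fictitious play

Let $\kappa=0.3989\ldots$ be the mean of the positive part of a standard normal variable. Let $g^*$ be the orthogonal projection of $g$ onto $\ker K$ in $L^2(\pi)$.

**Theorem 4.5.** *Consider a two-player zero-sum game with bounded measurable rewards on arbitrary action spaces, and let $\pi$ be its unique logit equilibrium. For every initial belief the following hold.*

*(i) For all $n\ge2$,*
$$\Big|d_n-\frac{\kappa\,\|\beta(\log n)\|_2}{\sqrt n}\Big|\le\frac C{\sqrt n}.\tag{4.2}$$
*In particular,*
$$d_n\le\frac{C\log n}{\sqrt n}\qquad\text{and}\qquad\lim_{n\to\infty}\frac{\sqrt n}{\log n}\,d_n=\kappa\|g^*\|_2 .$$
*The same statements hold for $d_n'$.*

*(ii) Almost surely $D(\pi|L_n)=O(n^{-1}\log\log n)$. For each bounded measurable $f:Z\to\mathbb R$, almost surely,*
$$\limsup_{n\to\infty}\ \pm\sqrt{\frac n{2\log\log n}}\,\big(\sigma_n(f)-\pi(f)\big)=\sqrt{\operatorname{Var}_\pi f}.\tag{4.3}$$
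*If the $A^i$ are separable metric spaces with their Borel $\sigma$-algebras, then almost surely each belief converges weakly to the corresponding marginal of $\pi$.*

**Proof.** Put $b=\beta(\log n)$, which is centred. Lemma 3.1 and Propositions 4.3 and 4.4 give, for every symmetric $F:Z^n\to[0,1]$,
$$\big|\mathbb EF-\mathbf E_nF-\mathbf E_n[\rho_n(b)F]\big|\le\frac C{\sqrt n}+C\sum_{m=1}^n\frac{(1+\log m)^2}{m^2}\sqrt{\frac mn}\le\frac C{\sqrt n}.$$
The supremum of $|\mathbf E_n[\rho_n(b)F]|$ is $\mathbf E_n[\rho_n(b)^+]$, attained at $F=\mathbf 1\{\rho_n(b)>0\}$.

For independent copies $X_j$ of a mean zero variable $X$ with variance $v>0$, the Wasserstein-1 distance between the law of $n^{-1/2}\sum_{j\le n}X_j$ and $N(0,v)$ is at most $E|X|^3/(v\sqrt n)$ [5]. Hence
$$\big|\sqrt n\,\mathbf E_n[\rho_n(b)^+]-\kappa\|b\|_2\big|\le\|b\|_\infty/\sqrt n\le C,$$
the case $\|b\|_2=0$ being trivial. This proves (4.2). The upper bound follows from (4.1). The limit follows from von Neumann's mean ergodic theorem, which gives $\beta(s)/s\to g^*$ in $L^2(\pi)$.

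Call a function additive if it has the form $f^1(x^1)+f^2(x^2)$. By (2.1), $g_1$ and every $Kf$ are additive. So is $g_0$, because the two terms in (2.1) are independent with mean zero when $w$ has law $\pi$. Therefore $b$ is additive, and the maximising $F$ above is a belief statistic. This proves the statements for $d_n'$.

The rates in (ii) are proved in Appendix D. Weak convergence follows by applying (4.3) to a countable convergence-determining family on each $A^i$. □

Call a game *strategically zero-sum* if $r^1+r^2$ is additive. Subtracting a function of the opponent's action from a player's reward leaves $L$ unchanged, so Theorem 4.5 covers these games. The next result, proved in Appendix E, shows that the class cannot be enlarged except on null sets.

**Theorem 4.6.** *Consider any two-player game with bounded measurable rewards and a logit equilibrium $\pi$. If $d_n'\to0$, then $r^1+r^2$ agrees $\mu$-almost everywhere with an additive function.*

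## 5. Single population games

A single population game has one action space $A$, a reference probability measure $\mu$ and a bounded measurable reward $r(x,y)$. Taking $Z=A$ and $k=r/\eta$ in Definition 2.1 gives the process of [13, Section 5] with step sizes $1/(n+c)$. Perkins and Leslie allow more general step sizes, but assume a negative definite game with Lipschitz rewards on an interval.

**Theorem 5.1.** *If $r$ is negative semi-definite, the logit equilibrium $\pi$ is unique. For each bounded measurable $f$, almost surely,*
$$D(\pi|L_n)=O\Big(\frac{\log n}n\Big),\qquad\sigma_n(f)-\pi(f)=O\Big(\sqrt{\frac{\log n}n}\Big).$$
*If $r$ is antisymmetric, the assertions of Theorem 4.5 about $d_n$ and the almost sure rates also hold.*

**Proof.** Uniqueness is Proposition 2.2. By Proposition 4.2, $Y_n+\frac12\sum_{j<n}D_j=O(\log n)$ almost surely. Pinsker's inequality and the Cauchy–Schwarz inequality then give $\sum_{j<n}|L_j(f)-\pi(f)|=O(\sqrt{n\log n})$. The martingale $\sum_{j<n}[f(z_{j+1})-L_j(f)]$ has the same almost sure bound by the Azuma–Hoeffding inequality. Finally, the proofs of the stated parts of Theorem 4.5 use only the antisymmetry of $k$. □

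## 6. Examples

The first example is the continuous matching pennies game of [13, Section 6]. Here $A^i=[0,1]$ with Lebesgue measure, $\tilde x^i=x^i-\frac12$ and $r^1=-r^2=\tilde x^1\tilde x^2$. The equilibrium is uniform, and $\ker K$ is the orthogonal complement of $\{\tilde x^1,\tilde x^2\}$. The function $g_1$ lies in the span of these two functions, while
$$g_0=\frac{(\tilde x^1)^2+(\tilde x^2)^2-1/6}{24\eta^2}\in\ker K .$$
Since $(\tilde x^i)^2$ has variance $1/180$, for every initial belief
$$d_n\sim d_n'\sim\frac{\kappa}{72\sqrt{10}\,\eta^2}\,\frac{\log n}{\sqrt n}.$$
The rate in Theorem 4.5 is therefore attained by a smooth game on intervals. In ordinary matching pennies with uniform reference measures, $g_0=0$ and $g_1$ is in the range of $K$. Then $\beta$ is bounded and $d_n=O(n^{-1/2})$.

For the second example take any bounded measurable zero-sum game on $[0,1]^2$ with Lebesgue reference measure, such as the game without a value of Sion and Wolfe [14]. Theorem 4.5 transfers the classical results for independent samples. The two statistics
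$$\sqrt n\,\sup_x|\sigma_n^i([0,x])-\pi^i([0,x])|,\qquad i=1,2,$$
converge jointly in law to independent variables with Kolmogorov's distribution, whatever the game and $\eta$. On a finer scale, if $n\pi^i(B_n)\to\lambda$, then the number of Player $i$'s first $n$ actions lying in $B_n$ is asymptotically Poisson with mean $\lambda$.

## 7. Discussion

In a zero-sum game, an observer who sees only the frequencies of play cannot asymptotically distinguish logit learners from players who have used the equilibrium from the first round. In a two-player game which is not strategically zero-sum up to null sets, the distance between the two laws does not tend to zero.

The results concern a fixed noise level shared by the players. Proposition 4.2 is explicit and polynomial in $1/\eta$, but the constant which our proof gives in Theorem 4.5 grows very quickly as $\eta\to0$. We have not determined its best dependence on $\eta$.

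## Appendix A. Proof of Proposition 4.2

The concentration inequalities used in these appendices are standard; see [3].

We have $u_{n+1}=u_n+v/(n+c)$, where $v=h(\cdot,z_{n+1})-u_n$ and $|v|\le2M$. Hoeffding's lemma gives
$$\psi(u_{n+1})-\psi(u_n)=\log L_n\big(e^{v/(n+c)}\big)\le\frac{L_n(v)}{n+c}+\frac{2M^2}{(n+c)^2}.$$
Multiply by $n+c$ and use $L_n(u_n)=D_n+\psi(u_n)$ to obtain
$$Y_{n+1}\le Y_n-D_n+h(L_n,z_{n+1})+\frac{2M^2}{n+c}.\tag{A.1}$$

The conditional mean of $h(L_n,z_{n+1})$ is zero if $z_{n+1}$ is drawn from $\pi$. If it is drawn from $L_n$, the mean is $k(L_n-\pi,L_n-\pi)\le0$. By centring and Pinsker's inequality,
$$|h(L_n,z)|=|h(L_n-\pi,z)|\le M\sqrt{2D_n}.$$
With $\theta=1/(2M^2)$, Hoeffding's lemma therefore bounds the conditional mean of $e^{\theta h(L_n,z_{n+1})}$ by $e^{\theta^2M^2D_n}=e^{\theta D_n/2}$. So
$$\exp\Big\{\theta\sum_{j=s}^{n-1}\big[h(L_j,z_{j+1})-D_j/2\big]\Big\},\qquad n\ge s,$$
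is a nonnegative supermartingale starting at one. With probability at least $1-e^{-x}$ it never exceeds $e^x$. Sum (A.1) on this event. □

## Appendix B. Proof of Proposition 4.3

For $0\le m<n$ let
$$v_m(z_1,\dots,z_m)=\operatorname{Var}_\pi F_{m+1}(z_1,\dots,z_m,\cdot).$$
This measures the influence of the next round. We first show that it is nearly a submartingale.

**Lemma B.1.** *For $m\le n-2$ and every history,*
$$v_m\le(1+\varepsilon_m)\int v_{m+1}(z_1,\dots,z_m,w)\,L_m(dw),\qquad\varepsilon_m=C\Big(\frac{\|u_m\|_2}{m+1}+\frac1{(m+1)^2}\Big).$$

**Proof.** Fix the history, and write $\nu=L_m$, $u=u_m$ and $\alpha=1/(m+c)$. The function $G(z,w)=F_{m+2}(z_1,\dots,z_m,z,w)$ is symmetric, so it has a decomposition
$$G(z,w)=G_0+G_1(z)+G_1(w)+G_2(z,w),\qquad\nu(G_1)=0,\quad G_2(z,\nu)=G_2(\nu,w)=0.$$
Put $s_1^2=\operatorname{Var}_\pi G_1$ and $s_2^2=\int\operatorname{Var}_\pi G_2(\cdot,w)\,\nu(dw)$. Since $G_2(z,\nu)=0$, the integral in the statement equals $s_1^2+s_2^2$.

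If $\nu(f)=0$, then (2.2) gives $\|f\|_2^2\le C\operatorname{Var}_\nu f\le C\operatorname{Var}_\pi f$. Hence $\|G_1\|_2\le Cs_1$ and $\|G_2\|_{L^2(\pi\otimes\nu)}\le Cs_2$.

Let $\nu_z$ be the logit response after appending $z$ to the history. Uniformly in $z$ and $w$,
$$\frac{d\nu_z}{d\nu}(w)=1+\alpha\big[h(w,z)-u(w)-h(\nu,z)+\nu(u)\big]+O(\alpha^2).$$
It follows that
$$F_{m+1}(z_1,\dots,z_m,z)=G(z,\nu_z)=\text{constant}+G_1(z)+\alpha J(z)+R(z),$$
where
$$J(z)=\int G_1(w)h(w,z)\,\nu(dw),\qquad\|J\|_2\le Cs_1,\qquad\|R\|_2\le C(\alpha^2s_1+\alpha s_2).$$

The function $J$ is centred. Antisymmetry gives $\iint G_1(z)G_1(w)h(w,z)\,\pi(dw)\pi(dz)=0$, so by (2.2)
$$|\operatorname{Cov}_\pi(G_1,J)|=\Big|\iint G_1(z)G_1(w)h(w,z)\Big(\frac{d\nu}{d\pi}(w)-1\Big)\pi(dw)\pi(dz)\Big|\le Cs_1^2\|u\|_2 .$$
Expanding the variance,
$$v_m\le(1+C\alpha\|u\|_2+C\alpha^2)s_1^2+C\alpha s_1s_2+C\alpha^2s_2^2 .$$
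The lemma follows from $C\alpha s_1s_2\le s_2^2+C^2\alpha^2s_1^2/4$. □

Fix $m<n$ and work under $\mathbb P^{(m)}$. By Proposition 4.2 with $s=0$, the bound $Y_0\le aM$ and (2.2), there is a random variable $X\ge0$ with $\mathbb P^{(m)}(X>x)\le e^{-x}$ such that
$$\|u_j\|_2^2\le C(1+\log j+X)/j\qquad\text{for all }j\ge1 .$$
Thus $\Pi=\prod_{j\ge0}(1+\varepsilon_j)\le\exp\{C(1+\sqrt X)\}$, and $\mathbb E^{(m)}\Pi^2\le C$.

For $j\ge m$ the sequence $F_j$ is a martingale with values in $[0,1]$, and (2.2) gives $v_j\le e^{2M}\mathbb E^{(m)}[(F_{j+1}-F_j)^2|\mathcal F_j]$. So $V_j=\sum_{l=j}^{n-1}v_l$ satisfies $\mathbb E^{(m)}[V_j|\mathcal F_j]\le e^{2M}$, and
$$\mathbb E^{(m)}V_m^2\le2\sum_{j=m}^{n-1}\mathbb E^{(m)}[v_jV_j]\le2e^{4M}.$$

Iterating Lemma B.1 gives $\mathbf E_mv_m\le\mathbb E^{(m)}[\Pi v_j]$ for $m\le j<n$. Summing over $j$ and applying the Cauchy–Schwarz inequality,
$$(n-m)\,\mathbf E_mv_m\le\mathbb E^{(m)}[\Pi V_m]\le C.$$

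The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected variances in the separate coordinates. By symmetry it gives
$$\mathbf{Var}_mF_m\le m\,\mathbf E_{m-1}v_{m-1}\le\frac{Cm}{n-m+1}.$$
This proves the proposition for $m\le n/2$. For larger $m$ use $\mathbf{Var}_mF_m\le1$. □

## Appendix C. Proof of Proposition 4.4

Let $m\ge2$. In this appendix $O(m^{-s})$ denotes a variable whose $L^p(\pi^{\otimes m})$ norm is at most $C_pm^{-s}$ for every finite $p$, where $C_p$ depends only on $p,M,c$. These orders multiply by Hölder's inequality. Write
$$\rho=\rho_m,\qquad\xi=\rho-\pi,\qquad t=h(\cdot,\rho).$$
By Lemma 3.2, each factor $t$ in an integral against $\rho$, $\pi$ or $\xi$ contributes $m^{-1/2}$, and integration against $\xi$ contributes a further $m^{-1/2}$. Also $t(z_i)=O(m^{-1/2})$, since $\mathbf E_m[t(z_i)^p]=\mathbf E_m\rho(t^p)$.

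We compute the action of $T_m$ on constant, linear and cubic statistics, and then combine them.

**Step 1: constants.** Let $\tilde t=(mt+g_1)/(m-1+a)$, so that $\|\tilde t-t\|_\infty\le C/m$. The exponent after the history $z_{-i}$ is
$$u^{(i)}=\tilde t-\frac{h(\cdot,z_i)}{m-1+a}.$$
As $h(z,z)=0$, we have $u^{(i)}(z_i)=\tilde t(z_i)$. Put $\theta_i=\pi(t\,h(\cdot,z_i))=O(m^{-1/2})$. Taylor's formula and (2.2), with $2M$ in place of $M$, give
$$\psi(u^{(i)})=\psi(\tilde t)-\frac{\pi\big(e^{\tilde t-\psi(\tilde t)}h(\cdot,z_i)\big)}{m-1+a}+O(m^{-2})=\psi(\tilde t)-\frac{\theta_i}m+O(m^{-2}).$$
Therefore
$$\ell_i=e^{\tilde t(z_i)-\psi(\tilde t)}+\frac{\theta_i}m+O(m^{-2})=1+t(z_i)+O(m^{-1}).\tag{C.1}$$
The average of the $\theta_i$ is $\pi(t^2)=O(m^{-1})$, so
$$T_m1=1+\frac{\xi(e^{\tilde t})}{\pi(e^{\tilde t})}+O(m^{-2}).$$

Antisymmetry gives $\xi(t)=h(\rho,\rho)=0$. Together with $\xi(tg_1)=O(m^{-1})$, $\xi(t^2)=O(m^{-3/2})$ and $\xi(t^3)=O(m^{-2})$, this yields
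$$\xi(\tilde t)=\frac{\rho(g_1)}m+O(m^{-2}),\qquad\xi(\tilde t^2)=\xi(t^2)+O(m^{-2}),\qquad\xi(\tilde t^3)=O(m^{-2}).$$
Moreover $(\rho+\pi)(\tilde t^4)=O(m^{-2})$ and $1\le\pi(e^{\tilde t})=1+O(m^{-1})$. Hence
$$T_m1=1+\frac{\rho(g_1)}m+\frac12\xi(t^2)+O(m^{-2})=1+O(m^{-3/2}).\tag{C.2}$$

We can write $\frac12\xi(t^2)=\zeta(\rho,\rho,\rho)$, where $\zeta$ is the symmetrisation of
$$\frac12\Big[h(z,w)h(z,w')-\int h(y,w)h(y,w')\,\pi(dy)\Big].$$
This kernel is centred in all three arguments. For a kernel $\gamma$ on $Z^3$ put $\gamma^\circ(w)=\int\gamma(z,z,w)\,\pi(dz)$. Of the three terms in the symmetrisation, two contribute nothing to $\zeta^\circ$, because $h$ is centred and vanishes on the diagonal. The third gives
$$3\zeta^\circ=g_0.\tag{C.3}$$

**Step 2: linear statistics.** For bounded centred $b$,
$$T_m[\rho_{m-1}(b)]=\rho(b)+\frac m{m-1}\rho(b)(T_m1-1)-\frac1{m(m-1)}\sum_i(\ell_i-1)b(z_i).$$
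Now $\rho(tb)=\pi(tb)+\|b\|_\infty O(m^{-1})$, and $\pi(tb)=-\rho(Kb)$ by antisymmetry. With (C.1) and (C.2),
$$T_m[\rho_{m-1}(b)]=\rho(b)+\frac{\rho(Kb)}m+\|b\|_\infty O(m^{-2}).\tag{C.4}$$

**Step 3: cubic statistics.** Let $K_j$ be $K$ acting on the $j$th of three arguments, and put $\mathcal K=K_1+K_2+K_3$. The $K_j$ commute, so by (4.1) the operator $e^{s\mathcal K}$ has norm at most $(1+Ms)^3$ on bounded functions. Thus
$$\gamma=\int_0^\infty e^{-s}e^{s\mathcal K}\zeta\,ds$$
is bounded by $C$, symmetric and centred in each argument, and it solves $(I-\mathcal K)\gamma=\zeta$. Since $h$ is antisymmetric and $\gamma$ is symmetric, $(K_1\gamma)^\circ=(K_2\gamma)^\circ=0$. Also $(K_3\gamma)^\circ=K\gamma^\circ$. By (C.3),
$$3(I-K)\gamma^\circ=g_0.\tag{C.5}$$

Let $\Gamma_m=m\gamma(\rho,\rho,\rho)$, which is $O(m^{-1/2})$. Then
$$(m-1)^2\,\Gamma_{m-1}(z_{-i})=m^3\gamma(\rho,\rho,\rho)-3m^2\gamma(z_i,\rho,\rho)+3m\gamma(z_i,z_i,\rho)-\gamma(z_i,z_i,z_i).$$
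By (C.1) and Lemma 3.2,
$$\frac1m\sum_i\ell_i\gamma(z_i,\rho,\rho)=\gamma(\rho,\rho,\rho)+\pi\big(t\,\gamma(\cdot,\rho,\rho)\big)+O(m^{-2}),$$
$$\frac1m\sum_i\ell_i\gamma(z_i,z_i,\rho)=\rho(\gamma^\circ)+O(m^{-1}).$$
Antisymmetry gives $3\pi(t\,\gamma(\cdot,\rho,\rho))=-(\mathcal K\gamma)(\rho,\rho,\rho)$. Using (C.2) and $m^3/(m-1)^2=m+2+O(m^{-1})$, we obtain
$$\begin{aligned}T_m\Gamma_{m-1}&=\Gamma_m+(2\gamma-3\gamma+\mathcal K\gamma)(\rho,\rho,\rho)+\frac{3\rho(\gamma^\circ)}m+O(m^{-2})\\&=\Gamma_m-\zeta(\rho,\rho,\rho)+\frac{3\rho(\gamma^\circ)}m+O(m^{-2}).\end{aligned}\tag{C.6}$$

**Step 4: cancellation.** Put $\bar\gamma=\int\gamma(z,z,z)\,\pi(dz)$, so that $\mathbf E_m\Gamma_m=\bar\gamma/m$. For $m\ge1$ define
$$b_m=\beta(\log m)-3\gamma^\circ,\qquad q_m=1+\rho_m(b_m)+\Gamma_m-\bar\gamma/m .$$
Then $\mathbf E_mq_m=1$, and the second assertion of the proposition follows from Lemma 3.2.

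We have $\beta'=K\beta+g$, $\|\beta'(s)\|_\infty\le C(1+s)$ and $\|\beta''(s)\|_\infty\le C$. By (C.5),
$$K\beta(\log(m-1))+g=Kb_{m-1}+3\gamma^\circ+g_1 .$$
Consequently
$$\Big\|b_m-b_{m-1}-\frac{Kb_{m-1}+3\gamma^\circ+g_1}m\Big\|_\infty\le\frac{C(1+\log m)}{m^2}.\tag{C.7}$$

Add (C.2), (C.4) with $b=b_{m-1}$, and (C.6), and compare the sum with $q_m$. The terms in $\zeta$ cancel exactly, and the linear terms cancel up to the error in (C.7). The normalising constants contribute $\bar\gamma/m-\bar\gamma\,T_m1/(m-1)=O(m^{-2})$. Since $\|b_{m-1}\|_\infty\le C(1+\log m)^2$, the first assertion follows for $m\ge2$. For $m=1$ it holds by boundedness. □

## Appendix D. The almost sure rates in Theorem 4.5

We use part (i) of the theorem, which makes $d_n$ summable along every geometrically growing sequence.

**Step 1: strategies.** Under $\pi^{\otimes n}$, the variable $\|u_n\|_2$ has mean at most $C/\sqrt n$, and changing one round changes it by at most $2M/n$. The bounded differences inequality and (2.2) give $\pi^{\otimes n}(Y_n>Cx)\le e^{-x}$ for $x\ge1$. Hence
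$$\mathbb P(Y_{2^j}>2C\log j)\le j^{-2}+d_{2^j},\qquad j\ge2,$$
which is summable. Proposition 4.2, with $s=2^j$ and $x=2\log j$, bounds $Y_n-Y_{2^j}$ by $2M^2(1+2\log j)$ throughout $2^j\le n\le2^{j+1}$, except with probability $j^{-2}$. By the Borel–Cantelli lemma, $Y_n=O(\log\log n)$ almost surely.

**Step 2: the upper bound in (4.3).** Assume $\pi(f)=0$. Put $S_n=\sum_{j\le n}f(z_j)$ and $\lambda_n=\sqrt{2n\log\log n}$, so that $n\sigma_n(f)=S_n+O(1)$. If $\pi(f^2)=0$, then $S_n=0$ almost surely. We may therefore assume $\pi(f^2)=1$.

Fix $1<\theta<2$ and let $n_j=\lceil\theta^j\rceil$. For $\varepsilon>0$, Bernstein's inequality gives
$$\mathbb P\big(|S_{n_j}|>(1+\varepsilon)\lambda_{n_j}\big)\le j^{-(1+\varepsilon)^2+o(1)}+d_{n_j}.$$
So $\limsup_j|S_{n_j}|/\lambda_{n_j}\le1$ almost surely.

For $n_j\le n\le n_{j+1}$, write $S_n-S_{n_j}$ as a martingale plus $\sum_{l=n_j}^{n-1}L_l(f)$. By the maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma, for all large $j$ the martingale is bounded in absolute value by $2\|f\|_\infty\sqrt{\theta-1}\,\lambda_{n_j}$ throughout the block. By Step 1 and Pinsker's inequality, the remaining sum is eventually bounded by $C'(\theta-1)\lambda_{n_j}$, where the finite random constant $C'$ does not depend on $\theta$. Letting $\theta\downarrow1$ along a sequence gives $\limsup_n|S_n|/\lambda_n\le1$.

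**Step 3: the lower bound.** Fix $0<\varepsilon<1$. Now take $n_j=\lceil\exp(j^{1+\varepsilon})\rceil$ and $B_j=\{S_{n_j}\ge(1-\varepsilon)\lambda_{n_j}\}$. The Berry–Esseen theorem and part (i) give
$$\mathbb P(B_j)=j^{-(1-\varepsilon)^2(1+\varepsilon)+o(1)}.$$
Since $(1-\varepsilon)^2(1+\varepsilon)<1$, the count $N_J=\sum_{j=J}^{2J}\mathbf 1_{B_j}$ has mean tending to infinity.

For $J\le i<j\le2J$, apply (3.1) to $F=\mathbf 1_{B_j}$ and put $m=n_i$. The function $|F_m-\mathbf E_mF_m|$ is symmetric with values in $[0,1]$. By Proposition 4.3 and part (i),
$$|\operatorname{Cov}(\mathbf 1_{B_i},\mathbf 1_{B_j})|\le\mathbb E|F_m-\mathbf E_mF_m|\le C\sqrt{n_i/n_j}+d_{n_i}=O(e^{-J^\varepsilon/2}).$$
Thus $\operatorname{Var}N_J\le\mathbb EN_J+o(1)$, and Chebyshev's inequality gives $\mathbb P(N_J=0)\to0$. So almost surely infinitely many $B_j$ occur. Let $\varepsilon\downarrow0$ along a sequence, and repeat the argument for $-f$. □

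## Appendix E. Proof of Theorem 4.6

Here $h$ need not be antisymmetric. Let $\phi(z)=\phi^1(x^1)+\phi^2(x^2)$ with each $\phi^i$ bounded and centred, and allow constants to depend on $\phi$. Put
$$S_n=\sum_{j\le n}\phi(z_j),\qquad X_n=\big((n+a)u_n,S_n\big)\in L^2(\pi)\times\mathbb R .$$
Both depend only on the beliefs. By Lemma 3.2, $\mathbf E_n\|X_n\|^4\le Cn^2$.

The law of the first $N$ rounds is absolutely continuous with respect to $\pi^{\otimes N}$. Restrict both laws to the $\sigma$-algebra generated by the belief statistics, and let $B\in\mathcal F_N$ be the event that the resulting density is at most two. Then
$$\mathbb P(B^c)\le2d_N'\to0,\qquad\mathbb E[\mathbf 1_B\|X_N\|^4]\le CN^2 .$$

The increments of $X_n$ are bounded, and by (2.2) their conditional means have norm at most $C\|u_n\|_2\le C\|X_n\|/n$. Expanding the fourth power gives
$$\mathbb E[\|X_{n+1}\|^4|\mathcal F_n]\le(1+C/n)\|X_n\|^4+Cn .$$
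Therefore
$$\mathbb E[\mathbf 1_B\|X_n\|^4]\le CN^2,\qquad N\le n\le2N.\tag{E.1}$$

For $n$ in this range, let $H$ be a belief statistic with $|H|\le C\|X_n\|^2/N$. Both $\mathbb E[\mathbf 1_BH^2]$ and $\mathbf E_n[H^2]$ are bounded, so the Cauchy–Schwarz inequality gives
$$|\mathbb E[\mathbf 1_BH]-\mathbf E_nH|\le C\big(d_n'+\mathbb P(B^c)\big)^{1/2}.$$
As $N\to\infty$ we obtain, uniformly for $N\le n\le2N$,
$$\mathbb E[\mathbf 1_BS_n^2]=n\pi(\phi^2)+o(N),\qquad\mathbb E[\mathbf 1_BS_n\pi(\phi u_n)]=\pi(\phi K\phi)+o(1).\tag{E.2}$$

On the other hand,
$$\mathbb E[S_{n+1}^2-S_n^2|\mathcal F_n]=2S_nL_n(\phi)+L_n(\phi^2)=2S_n\pi(\phi u_n)+\pi(\phi^2)+O\big(|S_n|\|u_n\|_2^2+\|u_n\|_2\big).$$
By (E.1), the error term has expectation $O(N^{-1/2})$ on $B$. Summing over $N\le n<2N$ and using (E.2),
$$N\pi(\phi^2)+o(N)=2N\pi(\phi K\phi)+N\pi(\phi^2)+o(N).$$
Hence $\pi(\phi K\phi)=0$. By (2.1), this says that $\int(R^1+R^2)\phi^1\phi^2\,d\pi=0$.

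As $R^1+R^2$ is centred in each coordinate, the same identity holds for all bounded measurable $\phi^1,\phi^2$. Therefore $R^1+R^2=0$ almost everywhere for $\pi$, and so also for the equivalent measure $\mu$. Since each $r^i-R^i$ is additive, the theorem follows. □
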